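\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SVT}{\mathsf{SVT}}
\newcommand{\Lcvx}{L_{\mathsf{cvx}}}
\newcommand{\Scvx}{S_{\mathsf{cvx}}}
\newcommand{\rs}{\rho_{\mathsf{s}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Fixed-Point Analysis of Convex Robust PCA:\\
Noise, Outliers, and Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

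\begin{document}
\maketitle

\begin{abstract}
Chen, Fan, Ma and Yan established Euclidean, entrywise and spectral error bounds
for the standard convex estimator of a low-rank matrix whose entries are noisy,
partly missing and partly replaced by outliers. We give a short proof of their
theorem in its full generality. The convex solution is read off from a fixed
point of a contraction defined on a convex set of perturbations, and each row or
column is controlled by one comparison between two fixed points. There is no
algorithm to follow and no induction. The only probabilistic inputs are two
standard inequalities for random matrices. The same argument removes the
condition number from all hypotheses and bounds, and shows that the minimizer is
unique and has exactly the true rank.
\end{abstract}

\noindent\textbf{Keywords:} robust principal component analysis, convex
relaxation, fixed points, entrywise guarantees, leave-one-out analysis

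\tableofcontents

\section{Introduction}

Low-rank models are fitted to data in computer vision, graph clustering,
covariance estimation and many other fields. Such data often have three defects
at once: the entries are noisy, some are grossly wrong, and many are never
recorded. Robust principal component analysis (robust PCA) \cite{CSPW11,CLMW11}
is the problem of estimating the low-rank matrix in spite of these defects.

Formally, let $L^\star\in\mathbb{R}^{n_1\times n_2}$ be an unknown matrix of
rank $r\ge1$. We observe
\begin{equation}\label{eq:model}
M_{ij}=L^\star_{ij}+S^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega,
\end{equation}
where $S^\star$ is a sparse matrix of outliers, $E$ is random noise, and
$\Omega$ is the set of recorded positions.

\subsection{The convex programming approach}

The estimator studied here solves
\begin{equation}\label{eq:cvx}
\underset{L,S\in\mathbb{R}^{n_1\times n_2}}{\text{minimize}}\quad
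f(L,S):=\tfrac12\|\cP_\Omega(L+S-M)\|_\F^2+\lambda\|L\|_*+\tau\|S\|_1 .
\end{equation}
The operator $\cP_\Omega$ sets the entries outside $\Omega$ to zero. The nuclear
norm $\|\cdot\|_*$ favors low rank, and the entrywise norm $\|\cdot\|_1$ favors
sparsity. Chen, Fan, Ma and Yan \cite{CFMY21} proved error bounds for
\eqref{eq:cvx} that are near-optimal when $L^\star$ is incoherent, well
conditioned and of bounded rank.

\subsection{What the existing proof requires}

The proof in \cite{CFMY21}, written for $n_1=n_2=n$, has three stages. A dual
certificate from the noiseless theory \cite{CJSC13} first gives a crude error
bound. This bound is used to show that a suitable approximate stationary point
of a factorized nonconvex problem lies close to the convex solution. Such a point
is then found by running an alternating scheme for $n^{47}$ steps, together with
$2n$ leave-one-out copies, under ten simultaneous induction hypotheses. Much of
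that induction is imported from an earlier analysis of noisy matrix completion
\cite{CCFMY20}. The purpose of this paper is to replace all three stages by one
fixed-point argument.

\subsection{Models, assumptions and notation}

Let $n_1\ge n_2\ge2$, and let $L^\star=U^\star\Sigma^\star V^{\star\top}$ be a
compact singular value decomposition (SVD). Its largest and smallest nonzero
singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and
$\kappa:=\sigma_{\max}/\sigma_{\min}$. We write $\|X\|$, $\|X\|_\F$,
$\|X\|_\infty$ and $\|X\|_{2,\infty}$ for the spectral norm, the Frobenius norm,
the largest absolute entry and the largest Euclidean row norm. The model is that
of \cite{CFMY21}.

\begin{assumption}[Incoherence]\label{as:first}
$\|U^\star\|_{2,\infty}\le\sqrt{\mu r/n_1}$ and
$\|V^\star\|_{2,\infty}\le\sqrt{\mu r/n_2}$. (This forces $\mu\ge1$.)
\end{assumption}
\begin{assumption}[Random sampling]
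The positions belong to $\Omega$ independently, each with probability $p$.
\end{assumption}
\begin{assumption}[Random locations of outliers]
The positions in $\Omega$ carry outliers independently, each with
probability $\rs$.
\end{assumption}
\begin{assumption}[Random signs of outliers]
The outliers have independent uniform signs.
\end{assumption}
\begin{assumption}[Random noise]\label{as:last}
The $E_{ij}$ are independent and symmetric, with sub-Gaussian norm at most
$\sigma>0$; that is, $(\EE|E_{ij}|^k)^{1/k}\le\sigma\sqrt k$ for all real $k\ge1$.
\end{assumption}

As in the analysis of \cite{CFMY21}, these sources of randomness are mutually
independent, and the magnitudes of the outliers are arbitrary but fixed.
Generating $S^\star$ by the same rule outside $\Omega$ does not change the data.
We may therefore assume that
\[
N:=S^\star+E
\]
has independent symmetric entries and is independent of $\Omega$.

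The symbol $\circ$ denotes the entrywise product, $J$ the all-ones matrix,
$\one_\Omega$ the indicator matrix of $\Omega$, and $e_i$ a standard basis vector.
The notations $\lesssim$ and $O(\cdot)$ hide universal constants. For a rank-$r$
matrix with compact SVD $U\Sigma V^\top$, put $P:=UU^\top$ and $Q:=VV^\top$. Its
tangent space is $T:=\{UA^\top+BV^\top\}$, and the orthogonal projection onto
$T$ is
\begin{equation}\label{eq:PT}
\cP_T(X)=XQ+PX(I-Q)=X-(I-P)X(I-Q).
\end{equation}
The same objects for $L^\star$ are $P^\star$, $Q^\star$ and $T^\star$. Finally,
$\SVT_\theta$ replaces each singular value $s$ of a matrix by
$\max\{s-\theta,0\}$. It is the proximal map of $\theta\|\cdot\|_*$
\cite[Theorem 2.1]{CCS10}, and hence nonexpansive in $\|\cdot\|_\F$.

\subsection{Main results}

Throughout the paper,
\[
\lambda=C_\lambda\sigma\sqrt{n_1p},\qquad
\tau=C_\tau\sigma\sqrt{\log n_2},\qquad
\delta:=\frac{\sigma}{\sigma_{\min}}\sqrt{\frac{n_1}{p}},
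\]
where $C_\lambda$ and $C_\tau$ are any constants exceeding a sufficiently large
universal constant. We first recall the main theorem of \cite{CFMY21}. Their
Theorem 1 is its special case $r,\kappa,\mu=O(1)$.

\begin{theorem}[{\cite[Theorem 2]{CFMY21}}]\label{thm:old}
There are $c,C>0$, depending only on $C_\lambda$ and $C_\tau$, with the following
property. Let Assumptions \ref{as:first}--\ref{as:last} hold, and let
\[
n_2p\ge\frac{\kappa^4\mu^2r^2\log^6n_1}{c},\qquad
\delta\le\frac{c}{\sqrt{\kappa^4\mu r\log n_1}},\qquad
\rs\le\frac{c}{\kappa^3\mu r\log n_1}.
\]
Then, with probability $1-O(n_2^{-3})$, every minimizer $(\Lcvx,\Scvx)$ of
\eqref{eq:cvx} satisfies
\begin{align*}
\|\Lcvx-L^\star\|_\F&\le C\kappa\delta\,\|L^\star\|_\F,\\
\|\Lcvx-L^\star\|_\infty&\le C\sqrt{\kappa^3\mu r\log n_1}\;\delta\,\|L^\star\|_\infty,\\
\|\Lcvx-L^\star\|&\le C\delta\,\|L^\star\| .
\end{align*}
Moreover, the best rank-$r$ approximation of $\Lcvx$ is within
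$n_2^{-5}\delta\|L^\star\|_\F$ of $\Lcvx$ in Frobenius norm, and it satisfies the
same three bounds.
\end{theorem}

We obtain it from a stronger statement, in which $\kappa$ does not appear.

\begin{theorem}\label{thm:main}
There is $c>0$, depending only on $C_\lambda$ and $C_\tau$, with the following
property. Let Assumptions \ref{as:first}--\ref{as:last} hold, and let
\begin{equation}\label{eq:cond}
n_2p\ge\frac{\mu^2r^2\log^2n_1}{c},\qquad
\delta\le\frac{c}{\sqrt{\mu r\log n_1}},\qquad
\rs\le\frac{c}{\mu r\log n_1}.
\end{equation}
Then, with probability $1-O(n_1^{-10})$, the program \eqref{eq:cvx} has a unique
minimizer $(\Lcvx,\Scvx)$, the matrix $\Lcvx$ has rank exactly $r$, and
\begin{subequations}\label{eq:bounds}
\begin{align}
\|\Lcvx-L^\star\|_\F&\le3C_\lambda\,\sigma\sqrt{n_1r/p},\label{eq:fro}\\
\|\Lcvx-L^\star\|_\infty&\le8C_\lambda\,\sigma\mu r\sqrt{(\log n_1)/(n_2p)},\label{eq:inf}\\
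\|\Lcvx-L^\star\|&\le2C_\lambda\,\sigma\sqrt{n_1/p}.\label{eq:op}
\end{align}
\end{subequations}
\end{theorem}

The proof covers all aspect ratios directly. Beyond basic linear algebra and
convexity, it uses Brouwer's fixed-point theorem, the matrix Bernstein
inequality, and a bound on the norm of a matrix with independent entries.
No result on matrix completion or robust PCA is invoked.

\subsection{A peek at the technical approach}

\paragraph{Solving for the perturbation.}
Let $\psi(x):=\max\{-\tau,\min\{x,\tau\}\}$, applied entrywise to matrices, and set
\begin{equation}\label{eq:Z}
\theta:=\lambda/p,\qquad Z(L):=L-L^\star+p^{-1}\cP_\Omega\,\psi(M-L).
\end{equation}
After $S$ is eliminated, the optimality condition for \eqref{eq:cvx} reads
$L=\SVT_\theta(L^\star+Z(L))$. The estimator thus denoises a perturbed copy of
$L^\star$. We take the perturbation as the unknown, and look for
$L=\SVT_\theta(L^\star+\Xi)$. If $\Xi$ has small spectral norm, small rows and
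small columns, then $L$ has rank $r$, is incoherent, and satisfies
\eqref{eq:bounds}. These conditions on $\Xi$ define a \emph{convex} set $\cK$.
It turns out to be enough to solve $\Xi=\Phi(\Xi)$ in $\cK$, where $\Phi(\Xi)$ is
the projection of $Z(L)$ onto the tangent space at $L$. This map contracts
Frobenius distances.

\paragraph{Leaving one out only once.}
The difficulty is that $\Phi$ need not map $\cK$ into itself. We force it to, by
composing it with the Euclidean projection onto $\cK$, and we do the same for the
map that ignores row $i$ of the data. Both fixed points lie in $\cK$ by
construction, so their incoherence needs no proof. This is what removes the
induction. The second fixed point is independent of row $i$, and the contraction
keeps it close to the first. This comparison bounds each row and column of
$\Phi(\Xi)$, and shows that the projection had no effect.

\section{Prior art}

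Exact recovery by convex robust PCA was established in \cite{CSPW11,CLMW11}, and
extended to very incomplete data in \cite{CJSC13}, among other works. Error bounds
under dense noise were obtained in \cite{ZLWCM10,ANW12,KLT17,WL17}. In the present
model they are weaker than Theorem \ref{thm:old}; see the comparison in
\cite{CFMY21}. The passage through a nonconvex algorithm comes from
\cite{CCFMY20}, and was also used for a tuning-free estimator in \cite{YM22}. We
know of no proof of Theorem \ref{thm:old} other than the original one. Recent
advances in sample complexity, such as \cite{CLY26,YCT26}, address exact
completion without outliers.

Leave-one-out arguments were developed for robust regression in \cite{EBBLY13},
and for iterative low-rank methods in \cite{ZB18,MWCC20}. The closest to ours are
those of Ding and Chen \cite{DC20} and of Wang and Wei \cite{WW24}. They write a
projected gradient step as a spectral truncation of $L^\star$ plus a perturbation,
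and they decouple by deleting one row or column of that perturbation. We borrow
both devices. Those two papers treat data without dense noise, and argue by
induction along the iterates. Leave-one-out analyses of gradient descent
trajectories are also available for the Huber loss \cite{WF22} and for general
losses \cite{CX26}.

Several other ingredients are known. Eliminating $S$ yields the Huber loss, whose
derivative is $\psi$ \cite{WL17}. The thresholding form of the optimality
condition underlies Soft-Impute \cite{MHT10}. Projecting onto the tangent space
before truncating is familiar from Riemannian methods \cite{WCCL16}, and
projections that enforce incoherence appear in the algorithms of
\cite{CW15,YPCC16}. Brouwer's theorem was used to analyze convex estimators in
\cite{RWRY11,CPW12}; the latter paper also adds constraints and then shows them to
be inactive. Near-isometry of sampling on $T^\star$ is due to Cand\`es and Recht
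\cite{CR09}, and we prove it as in \cite{Rec11}. Inequality \eqref{eq:schur} goes
back to Schur \cite{Sch11}, and versions of it are used for matrix completion in
\cite{BJ14,CLL20}. Our contribution is to pose the problem on a convex set of
perturbations, and to apply the leave-one-out comparison to the projected fixed
points.

\section{Architecture of the proof}

This section proves Theorem \ref{thm:main} and deduces Theorem \ref{thm:old}.
Four elementary lemmas are proved in the appendices. We abbreviate
\[
\ell:=\sqrt{\log n_1},\quad u:=\sqrt{\frac{\mu r}{n_1}},\quad
v:=\sqrt{\frac{\mu r}{n_2}},\quad \alpha:=8\ell\theta uv,\quad
\eps:=\frac1{100}.
\]
Since $\theta=C_\lambda\sigma\sqrt{n_1/p}$, the right-hand sides of
\eqref{eq:bounds} are $3\sqrt r\,\theta$, $\alpha$ and $2\theta$. The constant $c$
is chosen last, and is as small as needed. Then \eqref{eq:cond} gives
\begin{equation}\label{eq:small}
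\ell^2\ge\log n_2\ge1,\qquad \alpha\le\sigma<\frac\tau2,\qquad
\frac{4\ell\theta\sqrt{\mu r}}{\sigma_{\min}}\le\eps .
\end{equation}

\subsection{A convex set of perturbations}

Define the compact convex set
\[
\cK:=\bigl\{\Xi\in\mathbb{R}^{n_1\times n_2}:\ \|\Xi\|\le\theta/4,\ \
\|\Xi\|_{2,\infty}\le\ell\theta u,\ \ \|\Xi^\top\|_{2,\infty}\le\ell\theta v\bigr\}.
\]
To each $\Xi\in\cK$ we attach the matrix $L:=\SVT_\theta(L^\star+\Xi)$, its compact
SVD $U\Sigma V^\top$, and the associated $P,Q,T$. Primes mark the objects attached
to a second point $\Xi'\in\cK$. The following lemma is deterministic, and is
proved in Appendix \ref{app:svt}.

\begin{lemma}\label{lem:svt}
For all $\Xi,\Xi'\in\cK$, the matrix $L$ has rank $r$, and the following hold.
\begin{enumerate}
\item[(a)] $L^\star+\Xi-L=\theta UV^\top+R$, with $R\in T^\perp$ and
$\|R\|\le\theta/4$. In particular, $\|L-L^\star\|\le2\theta$.
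\item[(b)] $\|U\|_{2,\infty}\le2u$, $\|V\|_{2,\infty}\le2v$, and
\begin{equation}\label{eq:near}
\|(I-P^\star)U\|_{2,\infty}\le\eps/\sqrt{n_1},\qquad
\|(I-Q^\star)V\|_{2,\infty}\le\eps/\sqrt{n_2}.
\end{equation}
\item[(c)] $\|X\circ(L-L^\star)\|\le\alpha\|X\|$ for every $X$. In particular,
$\|L-L^\star\|_\infty\le\alpha$.
\item[(d)] $\|L-L'\|_\F\le\|\Xi-\Xi'\|_\F$ and
$\|P-P'\|_\F+\|Q-Q'\|_\F\le6\|\Xi-\Xi'\|_\F/\sigma_{\min}$.
\end{enumerate}
\end{lemma}

\subsection{Concentration for deterministic arguments}

Let $\Omega_0:=\{(i,j)\in\Omega:|N_{ij}|\le\tau/2\}$. Call a matrix $\Gamma$
\emph{admissible} if
\[
\Gamma=J-p^{-1}W\qquad\text{with}\qquad
\one_{\Omega_0}\le W\le\one_\Omega\quad\text{entrywise}.
\]
The difference quotients of $\psi$ lie in $[0,1]$, and equal $1$ on
$[-\tau,\tau]$. Hence, for any matrices $L_1,L_2$ within $\tau/2$ of $L^\star$
entrywise,
\begin{equation}\label{eq:slope}
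Z(L_1)-Z(L_2)=\Gamma\circ(L_1-L_2)\qquad\text{for some admissible }\Gamma .
\end{equation}
The next two lemmas contain all the concentration that we need. Both follow
directly from standard inequalities; see Appendix \ref{app:conc}.

\begin{lemma}\label{lem:event}
On an event $\mathcal{E}$ of probability $1-O(n_1^{-10})$, the following hold for
every admissible $\Gamma$.
\begin{enumerate}
\item[(a)] $\|Z(L^\star)\|\le\theta/16$ and $\alpha\|\Gamma\|\le\theta/16$.
\item[(b)] $|\langle H,\Gamma\circ H\rangle|\le\eps\|H\|_\F^2$ for all $H\in T^\star$.
\item[(c)] $\Omega$ has at most $2n_2p$ positions in each row and at most $2n_1p$
in each column.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:row}
Fix a deterministic $\Xi\in\cK$ and indices $i,j$. With probability
$1-O(n_1^{-11})$,
\[
\|e_i^\top Z(L)V\|_2\le\ell\theta u/8\qquad\text{and}\qquad
\|U^\top Z(L)e_j\|_2\le\ell\theta v/8 .
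\]
\end{lemma}

\subsection{A contraction}

Call $H$ \emph{nearly tangent} if $(I-UU^\top)H(I-VV^\top)=0$ for some $U$ and $V$
that have $r$ orthonormal columns and satisfy \eqref{eq:near}. Such a matrix is
close to $T^\star$, so Lemma \ref{lem:event}(b) extends to it with a larger
constant. The proof is in Appendix \ref{app:iso}.

\begin{lemma}\label{lem:iso}
On $\mathcal{E}$, we have
$|\langle H,\Gamma\circ D\rangle|\le\frac14\|H\|_\F\|D\|_\F$ for all admissible
$\Gamma$ and all nearly tangent $H$ and $D$.
\end{lemma}

We now define, for $\Xi\in\cK$,
\[
\Phi(\Xi):=\cP_T\bigl(Z(L)\bigr).
\]

\begin{prop}\label{prop:contract}
On $\mathcal{E}$, all $\Xi,\Xi'\in\cK$ satisfy
\[
\|Z(L)\|\le\theta/8\qquad\text{and}\qquad
\|\Phi(\Xi)-\Phi(\Xi')\|_\F\le\tfrac12\|\Xi-\Xi'\|_\F .
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:svt}(c) and \eqref{eq:small}, the identity \eqref{eq:slope}
applies to any two of $L,L',L^\star$. Lemmas \ref{lem:svt}(c) and
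\ref{lem:event}(a) thus give
$\|Z(L)\|\le\|Z(L^\star)\|+\alpha\|\Gamma\|\le\theta/8$. Next, \eqref{eq:PT} and
\eqref{eq:slope} give, for another admissible $\Gamma$,
\[
\Phi(\Xi)-\Phi(\Xi')=\cP_T\bigl(\Gamma\circ(L-L')\bigr)
+(P-P')Z(L')(I-Q')+(I-P)Z(L')(Q-Q').
\]
Every element of $T$ is nearly tangent. So is $L-L'$, because
$(I-P)(L-L')(I-Q')=0$. By Lemma \ref{lem:iso}, the first term therefore has
Frobenius norm at most $\frac14\|L-L'\|_\F$. With Lemma \ref{lem:svt}(d), we get
\[
\|\Phi(\Xi)-\Phi(\Xi')\|_\F
\le\Bigl(\frac14+\frac\theta8\cdot\frac6{\sigma_{\min}}\Bigr)\|\Xi-\Xi'\|_\F
\le\frac12\|\Xi-\Xi'\|_\F.\qedhere
\]
\end{proof}

\subsection{Constructing a fixed point by leaving one out}

\begin{prop}\label{prop:fixed}
With probability $1-O(n_1^{-10})$, there is $\Xi\in\cK$ with $\Phi(\Xi)=\Xi$.
\end{prop}

\begin{proof}
Let $\Pi$ be the Euclidean projection onto $\cK$, which is nonexpansive in
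$\|\cdot\|_\F$. For each row index $i$, put
\[
\Phi_i(\Xi):=\cP_T\bigl((I-e_ie_i^\top)Z(L)\bigr).
\]
By Lemma \ref{lem:svt}(d), the maps $\Phi$ and $\Phi_i$ are continuous on $\cK$,
whatever the data. Brouwer's theorem provides a point $\Xi\in\cK$, and for each $i$
a point $\Xi'\in\cK$, such that
\[
\Xi=\Pi\Phi(\Xi),\qquad \Xi'=\Pi\Phi_i(\Xi').
\]
It suffices to show that $\Phi(\Xi)\in\cK$.

\emph{Step 1: independence.}
The map $\Phi_i$ does not involve row $i$ of $(\Omega,N)$. We may therefore
condition on the other rows and choose $\Xi'$ using them alone. Given $\Xi'$, the
vector $e_i^\top Z(L')V'$ depends only on row $i$. Lemma \ref{lem:row} now yields
\begin{equation}\label{eq:loo}
\|e_i^\top Z(L')V'\|_2\le\ell\theta u/8
\end{equation}
with probability $1-O(n_1^{-11})$.\footnote{No measurable selection is needed.
Apply Fubini's theorem to the event that \emph{some} fixed point of $\Pi\Phi_i$
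satisfies \eqref{eq:loo}. This is a closed set of data, because $\cK$ is compact.}
By a union bound, with probability $1-O(n_1^{-10})$ the event $\mathcal{E}$ occurs
and \eqref{eq:loo} holds for every $i$. Assume this from now on.

\emph{Step 2: comparison.}
We have $\|P'e_i\|_2\le2u$ by Lemma \ref{lem:svt}(b), and $\|Z(L')\|\le\theta/8$ by
Proposition \ref{prop:contract}. The first form of \eqref{eq:PT} then gives
\begin{align*}
\|e_i^\top\Phi_i(\Xi')\|_2
&=\|e_i^\top P'(I-e_ie_i^\top)Z(L')(I-Q')\|_2\le\tfrac14\theta u,\\
\|\Phi(\Xi')-\Phi_i(\Xi')\|_\F
&\le\|e_i^\top Z(L')V'\|_2+\|P'e_i\|_2\,\|Z(L')\|\le\tfrac38\ell\theta u .
\end{align*}
Let $d:=\|\Phi(\Xi)-\Phi_i(\Xi')\|_\F$. Since $\Pi$ is nonexpansive,
$\|\Xi-\Xi'\|_\F\le d$. By Proposition \ref{prop:contract},
\[
d\le\|\Phi(\Xi)-\Phi(\Xi')\|_\F+\|\Phi(\Xi')-\Phi_i(\Xi')\|_\F
\le\tfrac12d+\tfrac38\ell\theta u .
\]
Hence $d\le\frac34\ell\theta u$, and
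\[
\|e_i^\top\Phi(\Xi)\|_2\le d+\|e_i^\top\Phi_i(\Xi')\|_2\le\ell\theta u
\qquad\text{for every }i .
\]

\emph{Step 3: the projection has no effect.}
Transposing Steps 1 and 2, and using the second bound in Lemma \ref{lem:row},
gives $\|\Phi(\Xi)e_j\|_2\le\ell\theta v$ for every $j$, again with probability
$1-O(n_1^{-10})$. Finally, \eqref{eq:PT} gives
$\|\Phi(\Xi)\|\le2\|Z(L)\|\le\theta/4$. Thus $\Phi(\Xi)\in\cK$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Work on $\mathcal{E}$, and let $\Xi=\cP_T(Z(L))$ be the fixed point from
Proposition \ref{prop:fixed}. By Lemma \ref{lem:svt}, $L$ has rank $r$ and
satisfies \eqref{eq:inf} and \eqref{eq:op}. The bound \eqref{eq:fro} follows,
because $L-L^\star$ has rank at most $2r$. It remains to identify $L$ with the
convex solution. Put
\[
G:=\cP_\Omega\,\psi(M-L),\qquad S:=\cP_\Omega(M-L)-G .
\]
Then $\|G\|_\infty\le\tau$, and $G_{ij}=\tau\,\mathrm{sign}(S_{ij})$ wherever
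$S_{ij}\ne0$. By \eqref{eq:Z}, the fixed-point equation and
Lemma \ref{lem:svt}(a),
\[
p^{-1}G=L^\star+Z(L)-L=\theta UV^\top+R+\cP_{T^\perp}(Z(L)).
\]
So $G-\lambda UV^\top$ lies in $T^\perp$, and its spectral norm is at most
$p(\theta/4+\theta/8)\le\lambda/2$. Expand the square in $f$, and use the
subgradient inequality
$\|L+H\|_*\ge\|L\|_*+\langle UV^\top,H\rangle+\|\cP_{T^\perp}(H)\|_*$. For all
matrices $H$ and $D$, this gives
\[
f(L+H,S+D)-f(L,S)\ge\frac12\|\cP_\Omega(H+D)\|_\F^2
+\frac\lambda2\|\cP_{T^\perp}(H)\|_*+\sum_{i,j}(\tau-|G_{ij}|)\,|D_{ij}| .
\]
All three terms are nonnegative, so $(L,S)$ is a minimizer.

If $(L+H,S+D)$ is also a minimizer, then all three terms vanish. In particular,
$H\in T$, and $H=-D$ on $\Omega$. On $\Omega_0$ we have
$|G_{ij}|\le\tau/2+\alpha<\tau$, so both $D$ and $H$ vanish there.
Lemma \ref{lem:iso} with $\Gamma=J-p^{-1}\one_{\Omega_0}$ gives
\[
\|H\|_\F^2=\langle H,\Gamma\circ H\rangle\le\tfrac14\|H\|_\F^2,
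\]
so $H=0$. It follows that $D=0$ on $\Omega$. Outside $\Omega$ we have $G=0$, so
$D=0$ there as well.\qed

\subsection{Proof of Theorem \ref{thm:old}}

We may take $\mu$ to be the smallest number allowed by Assumption \ref{as:first},
since this preserves the hypotheses and strengthens the conclusions. The
hypotheses imply \eqref{eq:cond}, so Theorem \ref{thm:main} applies. By the choice
of $\mu$,
\[
\|L^\star\|_\infty
\ge\max\Bigl\{\frac{\|L^\star\|_{2,\infty}}{\sqrt{n_2}},
\frac{\|L^{\star\top}\|_{2,\infty}}{\sqrt{n_1}}\Bigr\}
\ge\sigma_{\min}\max\Bigl\{\frac{\|U^\star\|_{2,\infty}}{\sqrt{n_2}},
\frac{\|V^\star\|_{2,\infty}}{\sqrt{n_1}}\Bigr\}
=\sigma_{\min}\sqrt{\frac{\mu r}{n_1n_2}} .
\]
Also, $\|L^\star\|_\F\ge\sqrt r\,\sigma_{\min}$ and $\|L^\star\|\ge\sigma_{\min}$.
The right-hand sides of \eqref{eq:bounds} are therefore at most
\[
3C_\lambda\delta\|L^\star\|_\F,\qquad
8C_\lambda\sqrt{\mu r\log n_1}\;\delta\|L^\star\|_\infty,\qquad
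2C_\lambda\delta\|L^\star\|.
\]
As $\kappa\ge1$, the three bounds of Theorem \ref{thm:old} hold with
$C=8C_\lambda$. Its last assertion holds because $\Lcvx$ is its own best rank-$r$
approximation.\qed

\section{Discussion}

The guarantees for \eqref{eq:cvx} follow from a contraction estimate and one
leave-one-out comparison per row and column. The condition number drops out
because the singular values of $L$ enter the estimates only through
$\Sigma^{-1}$, $(\Sigma+\theta I)^{-1}$ and $\Sigma(\Sigma+\theta I)^{-1}$. This
answers the question about the dependence on $\kappa$ raised in
\cite[Section 4]{CFMY21}.

We have not improved the dependence on $r$, nor reached a constant fraction of
outliers. The requirement $\alpha\|\Gamma\|\le\theta/16$ already costs a factor
$\mu^2r^2$ in the sample size and a factor $\mu r$ in the outlier fraction. With
the present $\tau$, the variance condition $\rs\tau^2\le\sigma^2$ limits $\rs$ to
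the order $1/\log n_2$. Progress on these two questions would have to refine those
steps.

\appendix

\section{Thresholding a small perturbation (Proof of Lemma \ref{lem:svt})}
\label{app:svt}

We use repeatedly that $\|AB\|_{2,\infty}\le\|A\|_{2,\infty}\|B\|$, that
$\|P^\star\|_{2,\infty}\le u$, and that $\|Q^\star\|_{2,\infty}\le v$.

\paragraph{Part (a).}
By Weyl's inequality and \eqref{eq:small}, the top $r$ singular values of
$L^\star+\Xi$ are at least $\sigma_{\min}-\theta/4\ge\theta+\sigma_{\min}/2$. The
others are at most $\theta/4$. Hence $L$ has rank $r$, and
\begin{equation}\label{eq:svd}
L^\star+\Xi=U(\Sigma+\theta I)V^\top+R,\qquad R\in T^\perp,\quad
\|R\|\le\theta/4,\quad \|\Sigma^{-1}\|\le2/\sigma_{\min}.
\end{equation}

\paragraph{Part (b).}
Let $\Xi_1:=(I-P^\star)\Xi$ and $\Xi_2:=(I-Q^\star)\Xi^\top$. Then
$\|\Xi_1\|_{2,\infty}\le\ell\theta u+u\theta/4\le2\ell\theta u$, and likewise
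$\|\Xi_2\|_{2,\infty}\le2\ell\theta v$. Since $(I-P^\star)L^\star=0$ and
$L^\star(I-Q^\star)=0$, the identity \eqref{eq:svd} gives
\begin{equation}\label{eq:UV}
(I-P^\star)U=\Xi_1V(\Sigma+\theta I)^{-1},\qquad
(I-Q^\star)V=\Xi_2U(\Sigma+\theta I)^{-1}.
\end{equation}
The rows of these matrices have norm at most $4\ell\theta u/\sigma_{\min}$ and
$4\ell\theta v/\sigma_{\min}$, respectively. With \eqref{eq:small}, this proves
\eqref{eq:near}. Adding back $P^\star U$ and $Q^\star V$ gives
$\|U\|_{2,\infty}\le2u$ and $\|V\|_{2,\infty}\le2v$.

\paragraph{Part (c).}
Matrices of compatible sizes satisfy Schur's inequality
\begin{equation}\label{eq:schur}
\|X\circ(AB^\top)\|\le\|X\|\,\|A\|_{2,\infty}\|B\|_{2,\infty}.
\end{equation}
Indeed, let $a_k,b_k$ be the columns of $A,B$, and let $x,y$ be unit vectors. Then
\[
x^\top\bigl(X\circ(AB^\top)\bigr)y=\sum_k(x\circ a_k)^\top X(y\circ b_k)
\le\|X\|\Bigl(\sum_k\|x\circ a_k\|_2^2\Bigr)^{1/2}
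\Bigl(\sum_k\|y\circ b_k\|_2^2\Bigr)^{1/2},
\]
and the last two factors are at most $\|A\|_{2,\infty}$ and $\|B\|_{2,\infty}$.
Now let $\Lambda:=\Sigma(\Sigma+\theta I)^{-1}$, so that $\|\Lambda\|\le1$. By
\eqref{eq:UV},
\begin{align*}
L-L^\star&=(I-P^\star)L+P^\star L(I-Q^\star)+P^\star(L-L^\star)Q^\star\\
&=(\Xi_1V\Lambda)\,V^\top+(P^\star U\Lambda)\,(\Xi_2U)^\top
+\bigl(P^\star(L-L^\star)\bigr)\,Q^{\star\top}.
\end{align*}
Apply \eqref{eq:schur} to each term. The products of row norms are at most
$2\ell\theta u\cdot2v$, $u\cdot2\ell\theta v$ and $2\theta u\cdot v$, and their sum
is at most $\alpha$. Taking $X=e_ie_j^\top$ gives the entrywise bound.

\paragraph{Part (d).}
The first bound is the nonexpansiveness of $\SVT_\theta$. Since $P$ and $P'$ have
equal rank,
\[
\|P-P'\|_\F=\sqrt2\,\|(I-P')U\|_\F=\sqrt2\,\|(I-P')(L-L')V\Sigma^{-1}\|_\F
\le3\|L-L'\|_\F/\sigma_{\min}.
\]
The same bound holds for $Q-Q'$.\qed

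\section{Concentration (Proofs of Lemmas \ref{lem:event} and \ref{lem:row})}
\label{app:conc}

\subsection{Preliminary facts}

\begin{fact}[Matrix Bernstein {\cite[Theorem 1.6]{Tro12}}]\label{fact:bern}
Let $X_k$ be finitely many independent centered $d_1\times d_2$ random matrices
with $\|X_k\|\le b$. Suppose that $\|\sum_k\EE X_kX_k^\top\|$ and
$\|\sum_k\EE X_k^\top X_k\|$ are at most $s^2$. Then, for $t\ge0$,
\[
\PP\Bigl\{\Bigl\|\sum_kX_k\Bigr\|\ge t\Bigr\}
\le(d_1+d_2)\exp\Bigl(-\frac{t^2/2}{s^2+bt/3}\Bigr).
\]
In particular, if $d_1,d_2\le n_1^2$, then $\|\sum_kX_k\|\lesssim s\ell+b\ell^2$
with probability $1-O(n_1^{-11})$. For vectors one may take
$s^2=\sum_k\EE\|X_k\|_2^2$.
\end{fact}

\begin{fact}[{\cite[Corollary 3.12 and Remark 3.13]{BvH16}}, applied to the
symmetric dilation]\label{fact:norm}
Let $X\in\mathbb{R}^{n_1\times n_2}$ have independent centered entries with
$|X_{ij}|\le b$ and $\EE X_{ij}^2\le s^2$. For a universal constant $C_1$ and all
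$t\ge0$,
\[
\PP\{\|X\|\ge C_1s\sqrt{n_1}+t\}\le2n_1\exp\bigl(-t^2/(C_1b^2)\bigr).
\]
In particular, $\|X\|\lesssim s\sqrt{n_1}+b\ell$ with probability $1-O(n_1^{-11})$.
\end{fact}

Put $\rho:=\rs+1/n_2$. For small $c$, the conditions \eqref{eq:cond} imply
\begin{equation}\label{eq:small2}
\rho\le\frac{2c}{\mu r\ell^2},\qquad \rs\tau^2\le\sigma^2,\qquad
\frac{\tau\ell}{p}\le\sigma\sqrt{\frac{n_2}{p}} .
\end{equation}
Markov's inequality with exponent $\log n_2$ gives
$\PP\{|E_{ij}|>\tau/2\}\le(2/C_\tau)^{\log n_2}\le1/n_2$, once $C_\tau\ge2e$. Hence
\[
\PP\{|N_{ij}|>\tau/2\}\le\rho,\qquad \EE\psi(N_{ij})=0,\qquad
\EE\psi(N_{ij})^2\le2\sigma^2+\rs\tau^2\le3\sigma^2,
\]
where the middle identity holds by symmetry.

Now let $L$ be deterministic with $\|L-L^\star\|_\infty\le\alpha$, and write
$\Delta:=L-L^\star$. The entries of $Z(L)$ are
$Z_{ij}=\Delta_{ij}+p^{-1}(\one_\Omega)_{ij}\,\psi(N_{ij}-\Delta_{ij})$. They are
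independent, and
\begin{equation}\label{eq:moments}
|\EE Z_{ij}|\le\rho|\Delta_{ij}|,\qquad
\operatorname{Var}(Z_{ij})\le8\sigma^2/p,\qquad
|Z_{ij}-\EE Z_{ij}|\le2\tau/p .
\end{equation}
For the mean, note that
$\EE Z_{ij}=\EE[\Delta_{ij}+\psi(N_{ij}-\Delta_{ij})-\psi(N_{ij})]$. The integrand
is at most $|\Delta_{ij}|$ in absolute value, and it vanishes when
$|N_{ij}|\le\tau/2$. For the variance, use
$\psi(N_{ij}-\Delta_{ij})^2\le2\psi(N_{ij})^2+2\alpha^2$ and $\alpha\le\sigma$.
The last bound holds because $|\psi|\le\tau$.

\subsection{Proof of Lemma \ref{lem:event}}

\paragraph{Part (a).}
By \eqref{eq:moments}, the matrix $Z(L^\star)$ is centered. Fact \ref{fact:norm}
and \eqref{eq:small2} give
\[
\|Z(L^\star)\|\lesssim\sigma\sqrt{n_1/p}+\tau\ell/p\lesssim\theta/C_\lambda,
\]
which proves the first bound for large $C_\lambda$. For an admissible $\Gamma$ we
have $0\le\one_\Omega-W\le\one_{\Omega\setminus\Omega_0}$. The spectral norm is
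monotone on entrywise nonnegative matrices, so
\[
\|\Gamma\|\le\|J-p^{-1}\one_\Omega\|+\|p^{-1}\one_{\Omega\setminus\Omega_0}\|
\lesssim\sqrt{n_1/p}+\rho\sqrt{n_1n_2}.
\]
Here we applied Fact \ref{fact:norm} twice with $s^2=b=1/p$, and used that the
entries of $p^{-1}\one_{\Omega\setminus\Omega_0}$ have means in $[0,\rho]$. It
follows that
\[
\alpha\|\Gamma\|\lesssim\theta\,\ell\mu r\bigl((n_2p)^{-1/2}+\rho\bigr)
\lesssim\sqrt c\,\theta,
\]
which proves the second bound for small $c$.

\paragraph{Part (b).}
Regard $a_{ij}:=\cP_{T^\star}(e_ie_j^\top)$ as a vector in $\mathbb{R}^{n_1n_2}$.
Then $\|a_{ij}\|_2^2\le u^2+v^2\le2v^2$ and
$\sum_{i,j}a_{ij}a_{ij}^\top=\cP_{T^\star}$. For $\Omega'\in\{\Omega_0,\Omega\}$,
the operator
\[
p^{-1}\cP_{T^\star}\cP_{\Omega'}\cP_{T^\star}
=\sum_{i,j}p^{-1}(\one_{\Omega'})_{ij}\,a_{ij}a_{ij}^\top
\]
has mean between $(1-\rho)\cP_{T^\star}$ and $\cP_{T^\star}$ in the semidefinite
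order. Apply Fact \ref{fact:bern} to the centered summands, with
$s^2=b=2v^2/p\le2c/\ell^4$. It shows that the operator is within
$\rho+O(\sqrt c)\le\eps$ of $\cP_{T^\star}$ in norm. The claim follows because
$\langle H,W\circ H\rangle$ lies between $\|\cP_{\Omega_0}(H)\|_\F^2$ and
$\|\cP_\Omega(H)\|_\F^2$.

\paragraph{Part (c).}
By the scalar case of Fact \ref{fact:bern}, a row count exceeds its mean $n_2p$ by
at most $O(\ell\sqrt{n_2p}+\ell^2)\le n_2p$. The same holds for columns, with
$n_1$ in place of $n_2$. A union bound over all the events used completes the
proof.\qed

\subsection{Proof of Lemma \ref{lem:row}}

Write $e_i^\top Z(L)V=\sum_jZ_{ij}\,e_j^\top V$. By \eqref{eq:moments}, the mean of
this sum has norm at most $\rho\alpha\sqrt{n_2}$. Since $\|V\|_\F^2=r$ and
$\|V\|_{2,\infty}\le2v$, Fact \ref{fact:bern} applies to the centered summands
with $s^2=8\sigma^2r/p$ and $b=4\tau v/p$. Using \eqref{eq:small2} and
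$\theta u=C_\lambda\sigma\sqrt{\mu r/p}$, we obtain
\[
\|e_i^\top Z(L)V\|_2
\lesssim\rho\alpha\sqrt{n_2}+\ell\sigma\sqrt{r/p}+\ell^2\tau v/p
\lesssim(c+1/C_\lambda)\,\ell\theta u .
\]
In the same way, and because $u\le v$,
\[
\|U^\top Z(L)e_j\|_2
\lesssim\rho\alpha\sqrt{n_1}+\ell\sigma\sqrt{r/p}+\ell^2\tau u/p
\lesssim(c+1/C_\lambda)\,\ell\theta v .
\]
The lemma follows for large $C_\lambda$ and small $c$.\qed

\begin{remark}
A footnote in \cite{CFMY21} allows the noise to be merely centered at positions
without an outlier. The proof covers this case too. Symmetry was used only to get
$\EE\psi(N_{ij})=0$, and Cauchy--Schwarz now gives
$|\EE\psi(N_{ij})|\le\sigma\sqrt{2/n_2}$ instead. This adds $\sigma\sqrt{2n_1}$ to
the bound on $\|Z(L^\star)\|$, and it adds $\sigma\sqrt2$ and
$\sigma\sqrt{2n_1/n_2}$ to the last two displays. These terms are
$O(\theta/C_\lambda)$, $O(\theta u/C_\lambda)$ and $O(\theta v/C_\lambda)$, so all
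conclusions stand.
\end{remark}

\section{Nearly tangent matrices (Proof of Lemma \ref{lem:iso})}
\label{app:iso}

Normalize so that $\|H\|_\F=\|D\|_\F=1$, and define
\[
\|X\|_w^2:=\sum_{i,j}w_{ij}X_{ij}^2,\qquad w:=J+p^{-1}\one_\Omega .
\]
Since $|\Gamma_{ij}|\le w_{ij}$, the symmetric bilinear form
$\beta(X,Y):=\langle X,\Gamma\circ Y\rangle$ satisfies
$|\beta(X,Y)|\le\|X\|_w\|Y\|_w$. By Lemma \ref{lem:event}(c), the row sums of $w$
are at most $3n_2$, and its column sums are at most $3n_1$.

Let $U,V$ witness that $H$ is nearly tangent. Then $H=UA^\top+BV^\top$, where
$A:=H^\top U$ and $B:=(I-UU^\top)HV$ satisfy $\|A\|_\F^2+\|B\|_\F^2=1$. Split
$H=H_0+H_1$, with
\[
H_0:=P^\star UA^\top+BV^\top Q^\star\in T^\star,\qquad
H_1:=(I-P^\star)UA^\top+BV^\top(I-Q^\star).
\]
By \eqref{eq:near},
\[
\|H_1\|_w^2\le2\eps^2\sum_{i,j}w_{ij}
\Bigl(\frac{\|e_j^\top A\|_2^2}{n_1}+\frac{\|e_i^\top B\|_2^2}{n_2}\Bigr)
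\le6\eps^2 .
\]
Thus $\|H_1\|_\F\le\|H_1\|_w\le3\eps$ and $\|H_0\|_\F\le1+3\eps$.
Lemma \ref{lem:event}(b) with $W=\one_\Omega$ gives
$\|H_0\|_w\le\sqrt{2+\eps}\,\|H_0\|_\F\le3/2$. Split $D=D_0+D_1$ in the same way.
Since $\beta$ is symmetric, Lemma \ref{lem:event}(b) also gives
$|\beta(H_0,D_0)|\le\eps\|H_0\|_\F\|D_0\|_\F$. Altogether,
\[
|\beta(H,D)|\le\eps(1+3\eps)^2+2\cdot\tfrac32\cdot3\eps+9\eps^2<\tfrac14 ,
\]
as claimed.\qed

\end{document}
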